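# Learning Unstable Mixed Equilibria: Invariant Tori in Stochastic Fictitious Play

Claude

*Autonomous unpublished manuscript*

**Keywords:** Equilibrium Selection, Fictitious Play, KAM Theory, Learning, Mixed Equilibrium, Purification, Stochastic Approximation

## Abstract

Benaïm and Hirsch showed that fictitious play with smooth, diffuse payoff shocks almost surely does not converge to a linearly unstable equilibrium. In games with three or more players and two strategies each, completely mixed equilibria are generically unstable when the shocks are small. We show that such equilibria can nevertheless be learned.

Fix noise densities that are positive, even and analytic with a nondegenerate maximum at zero, such as logit or Gaussian noise. For every even $n\ge4$ there is a set of $n$-player, two-strategy games of positive measure, open when $n=4$, with the following properties. Each game has a completely mixed equilibrium $p$ whose purification is linearly unstable at every small noise level $\varepsilon$. Yet with positive probability the empirical frequencies eventually stay within $O(\varepsilon)$ of $p$. If the noise in round $k$ is proportional to $k^{-\gamma}$, $0<\gamma<1/2$, they converge to $p$ with positive probability. Under a noise schedule adapted to the game this probability is arbitrarily close to one, although a strict pure equilibrium Pareto dominates $p$.

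For three players, staying within $O(\varepsilon)$ of a completely mixed equilibrium is generically impossible if the incentives of some pair of players are aligned.

The proof of the main theorem constructs invariant tori of codimension one for a volume-preserving limit of the learning dynamics. The volume contraction inherent in fictitious play turns them into traps.

## Contents

0. Introduction
1. Perturbed Games and the Fast Vector Field
2. Asymptotic Behavior Near a Mixed Equilibrium
3. The Trapping Theorem
4. Invariant Tori Arising from Separated Time Scales
5. Towers of Game Fields
6. Proofs of Theorems 2.1 and 2.2
7. References

## 0 Introduction

A mixed Nash equilibrium requires each player to randomize with exactly the probabilities that keep the others indifferent. Harsanyi (1973) explained the randomization by small private shocks to the payoffs. Fudenberg and Kreps (1993) proposed to explain the probabilities by learning: in each round, every player observes her shock and best responds to the empirical frequencies of her opponents.

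For $2\times2$ games this program is well understood (Kaniovski and Young 1995; Benaïm and Hirsch 1997). In a generic game with small noise the frequencies converge. They settle near a mixed equilibrium only if the game has no pure one.

With more players, three facts suggest that mixed equilibria are out of reach:

(i) The long run behavior of the frequencies is governed by a vector field whose zeroes are the purified equilibria.

(ii) The frequencies almost surely do not converge to a linearly unstable zero.

(iii) No player responds to her own frequencies, so the derivative of the best response map has trace zero. With three or more players and small noise, this makes a completely mixed equilibrium generically unstable.

The first two are theorems of Benaïm and Hirsch, the second resting on Pemantle (1990). The third is a classical argument (compare Jordan 1993), recalled in Lemma 1.3. It is tempting to conclude that in almost every game with many players, learning leads away from completely mixed equilibria. We show that this conclusion is false.

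**Instability and the limit set.** Fact (ii) concerns a single point, while Benaïm and Hirsch argued that one should study the whole limit set. For Harsanyi's program, what matters is whether that set shrinks to the equilibrium as the noise level $\varepsilon$ goes to zero.

We therefore magnify a neighborhood of the equilibrium by $1/\varepsilon$. The dynamics become a volume-preserving flow plus a friction of order $\varepsilon$, which comes from the negative divergence that Benaïm and Hirsch used to prove convergence in $2\times2$ games. If the volume-preserving flow has a closed invariant hypersurface, the net flux of the friction through it is inward. In zero-sum games the level sets of an energy are such hypersurfaces, but they need not survive a change of payoffs. Invariant tori of codimension one can survive.

### The Main Results

We consider two strategies per player, and noise satisfying Hypothesis 1.1, which covers the logit and Gaussian cases. The noise is fixed before the games are chosen.

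Theorem 2.1 gives, for every even $n\ge4$, a set of $n$-player games of positive measure in which an unstable completely mixed equilibrium is learned. For $n=4$ the set is open. Learning has three meanings here:

- With small constant noise, the frequencies stay within $O(\varepsilon)$ of the equilibrium with positive probability.
- With noise proportional to $k^{-\gamma}$, $0<\gamma<1/2$, they converge to it with positive probability.
- With a schedule adapted to the game, they converge to it with probability close to one.

All of this happens in the presence of a better strict pure equilibrium. So the selection of pure over mixed equilibria, known for $2\times2$ games, does not extend to generic larger games.

Theorem 2.2 shows that the first phenomenon does not occur with three players, for generic payoffs, when the incentives of some pair are aligned.

Two intermediate results are more general. The Trapping Theorem 3.2 applies to any two-strategy game whose limit flow has a Diophantine invariant torus of codimension one. Theorem 4.2 produces such tori for divergence-free vector fields with a hierarchy of time scales.

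### Earlier Work

Stochastic fictitious play is known to converge in two-player zero-sum games and in potential games (Hofbauer and Sandholm 2002), and in supermodular games (Benaïm and Faure 2012). The local stability of mixed equilibria in two-player games was studied by Ellison and Fudenberg (2000) and Hofbauer and Hopkins (2005).

For many players, So and Ma (2025) relate the learnability of a mixed equilibrium under smoothed best responses to a purely imaginary spectrum. Our equilibria violate their condition. Other negative results are due to Krishna and Sjöström (1998) for unperturbed fictitious play, and to Flokas et al. (2020) for regularized learning. Benaïm, Hofbauer and Hopkins (2009) study unstable equilibria through time averages over cycles, which in general differ from the equilibrium. Vanishing noise was studied by Benaïm and Faure (2013), who proved that it yields no regret.

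For logit noise our limit flow is a replicator equation. Its volume preservation is classical (Eshel and Akin 1983; Hofbauer 1996), and tori were observed numerically in the zero-sum case by Sato, Akiyama and Farmer (2002).

The persistence of codimension one tori in volume-preserving systems is due to Cheng and Sun (1990), Xia (1992) and Herman (see Yoccoz 1992). Our four-player construction has the geometry of the bifurcation studied by Braaksma and Broer (1982). Lemma 4.4 is a version of the usual KAM iteration with parameters (Broer, Huitema and Sevryuk 1996). We prove it because we need polynomial control of its constants.

### Outline of Contents

Section 1 describes the model, and Section 2 states the main theorems. Section 3 proves the Trapping Theorem. Section 4 contains the KAM theory, and Section 5 constructs games to which it applies. Section 6 completes the proofs.

## 1 Perturbed Games and the Fast Vector Field

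There are $n$ players, each with actions 1 and 2. A game is a point of $\mathbf R^{n2^n}$. A mixed profile is a point $x\in[0,1]^n$, where $x_i$ is the probability that player $i$ uses action 1.

Let $\Delta_i(x)$ be the expected advantage of action 1 over action 2 for player $i$. It is affine in each variable and does not depend on $x_i$.

In round $k+1$ this advantage is perturbed by $-\varepsilon_k$ times a private shock. The shocks are independent across players and rounds. Those of player $i$ have density $f_i$ and distribution function $K_i$. The positive numbers $\varepsilon_k$ are deterministic and form the *noise schedule*.

We assume throughout:

**Hypothesis 1.1** *Each $f_i$ is positive, even and real analytic, and $f_i''(0)<0$.*

Let $a(k)\in\{0,1\}^n$ record which players use action 1 in round $k$. Let $x(k)=\frac1k\sum_{j\le k}a(j)$ be the vector of empirical frequencies. The first round is arbitrary. Afterwards the players follow fictitious play: given the past, they act independently, with
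$$\mathsf P\{a_i(k+1)=1\mid\text{past}\}=K_i\big(\Delta_i(x(k))/\varepsilon_k\big).$$

For constant noise $\varepsilon$, the *game vector field* $F_\varepsilon$ has components $-x_i+K_i(\Delta_i(x)/\varepsilon)$. It is smooth, and every action profile has positive probability in every round after the first. So Theorem 3.3, Corollary 3.4 and Theorem 4.5 of Benaïm and Hirsch (1997) give:

**Theorem 1.2** *Let the noise be constant. Almost surely the limit set of $\{x(k)\}$ is compact, invariant for $F_\varepsilon$, and contained in every global attractor. The probability of convergence to a given linearly unstable zero of $F_\varepsilon$ is zero.*

### Rescaling at a Mixed Equilibrium

A *regular mixed equilibrium* is a point $p\in(0,1)^n$ such that $\Delta(p)=0$ and $A=D\Delta(p)$ is invertible. The matrix $A$ has zero diagonal. Write
$$\Delta(p+z)=Az+R(z),\tag{1}$$
where $R$ collects the terms of degree at least two, and let $Q$ be the quadratic part of $R$.

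By the implicit function theorem, $(p,A,R)$ are local coordinates for $\Delta$. Together with the payoffs to action 2, they are local coordinates on the space of games.

Put $K(y)=(K_i(y_i))_i$ and $D(y)=\operatorname{diag}(f_i(y_i))$. Define
$$X(y)=A\big(K(y)-p\big),\qquad Y_\gamma(y)=-(1-\gamma)y+A\,D(y)\,Q(A^{-1}y).$$
We call $X$ the *fast vector field*. In the variable $y=A(x-p)/\varepsilon$, the field $\varepsilon F_\varepsilon$ becomes
$$X+\varepsilon Y_0+O(\varepsilon^2),\tag{2}$$
in $C^1$ on compact sets. The field $X$ has exactly one zero $y^*$, and its derivative there is $AD(y^*)$.

**Lemma 1.3**

(a) *$\operatorname{div}X=0$ and $\operatorname{div}Y_\gamma=-(1-\gamma)n$.*

(b) *Suppose $\operatorname{tr}\big[(AD(y^*))^3\big]\ne0$, and let $C>|A^{-1}y^*|$. For small $\varepsilon$, the field $F_\varepsilon$ has exactly one zero within $C\varepsilon$ of $p$, and this zero is linearly unstable.*

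*For $n\ge3$, the hypothesis of (b) fails only on a closed null set of pairs $(p,A)$.*

**Proof** Use the variable $z=A^{-1}y$. The $i$th components of $X$ and of $Y_\gamma+(1-\gamma)z$ then do not depend on $z_i$. This proves (a).

The existence and uniqueness in (b) follow from (2). The matrix $AD(y^*)$ has trace zero. If no eigenvalue had positive real part, all would be imaginary, and the trace of its cube would vanish.

Finally, for fixed $p$ and $n\ge3$, that trace is a nonzero polynomial in $A$. **QED**

## 2 Asymptotic Behavior Near a Mixed Equilibrium

The following is our main result.

**Theorem 2.1** *Assume Hypothesis 1.1 and let $n\ge4$ be even. There is a set $\mathcal G$ of $n$-player, two-strategy games that has positive Lebesgue measure, and is open if $n=4$, with the following property. Every game in $\mathcal G$ has a regular mixed equilibrium $p$ and constants $C,\varepsilon_0>0$ such that:*

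(a) *For every $\varepsilon<\varepsilon_0$, the field $F_\varepsilon$ has exactly one zero within $C\varepsilon$ of $p$, and it is linearly unstable.*

(b) *For every constant noise level $\varepsilon<\varepsilon_0$,*
$$\mathsf P\{|x(k)-p|\le C\varepsilon\text{ for all large }k\}>0.$$

(c) *If $\varepsilon_k=\varepsilon k^{-\gamma}$ with $\varepsilon>0$ and $0<\gamma<1/2$, then with positive probability $|x(k)-p|\le C\varepsilon_k$ for all large $k$. In particular $\mathsf P\{x(k)\to p\}>0$.*

(d) *For every $\eta>0$ there is a nonincreasing schedule $\varepsilon_k\to0$ such that $\mathsf P\{x(k)\to p\}>1-\eta$, whatever is played in the first round.*

(e) *The game has a strict pure equilibrium that pays every player more than $p$ does.*

By (a) and Theorem 1.2, the frequencies almost surely fail to converge on the event in (b). They oscillate forever, with an amplitude at most of order $\varepsilon$.

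For three players there is an obstruction. We say that the incentives of players $i$ and $j$ are *aligned* at $p$ if $A_{ij}A_{ji}>0$. This means that both want to match the other, or both want to mismatch.

**Theorem 2.2** *Assume Hypothesis 1.1. Let $p$ be a regular mixed equilibrium of a three-player, two-strategy game with $A_{12}A_{21}>0$ and $A_{13}A_{23}\ne0$. For every $C$ and every sufficiently small constant noise level $\varepsilon$, almost surely*
$$\limsup_{k\to\infty}|x(k)-p|>C\varepsilon.$$

**Remark 2.3** Theorem 2.1 concerns empirical frequencies. It does not assert that the choice probabilities in single rounds converge. The sets $\mathcal G$ that we construct are small, and the schedule in (d) depends on the game. We leave open the case of odd $n\ge5$, and that of three players no two of whom have aligned incentives.

## 3 The Trapping Theorem

Put $m=n-1$, $\tau=m^2$ and $\mathbf T=\mathbf R/2\pi\mathbf Z$. We write $d\theta$ for normalized Haar measure on $\mathbf T^m$.

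**Definition 3.1** Let $\Omega_0\subset\mathbf R^n$ be a closed ball and let $B\ge1$. A *$B$-torus around $\Omega_0$* for a vector field $X$ is the image $T$ of a map $\Gamma:\mathbf T^m\to\mathbf R^n$ such that:

- $\Gamma$ extends holomorphically to $|\operatorname{Im}\theta|<1/B$ with $|\Gamma|\le B$, and $|\Gamma(\theta)-\Gamma(\theta')|\ge\operatorname{dist}(\theta,\theta')/B$ on $\mathbf T^m$.
- $X\circ\Gamma=D\Gamma\,\omega$ for a vector $\omega$ with $|\omega|\le B$ and $|q\cdot\omega|\ge B^{-1}|q|^{-\tau}$ for all $q\in\mathbf Z^m\setminus0$.
- The bounded component $\Omega$ of $\mathbf R^n\setminus T$ contains $\Omega_0$, and $\operatorname{dist}(T,\Omega_0)\ge1/B$.

Write $y(k)=A(x(k)-p)/\varepsilon_k$.

**Theorem 3.2 (Trapping Theorem)** *Suppose the fast vector field at a regular mixed equilibrium has a $B$-torus around $\Omega_0$, and let $0\le\gamma<1/2$. There is $\varepsilon_*>0$ with the following property. Fix $c_0>0$ and consider schedules satisfying*
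$$\varepsilon_k=\varepsilon_{k_0}(k/k_0)^{-\gamma}\quad(k\ge k_0),\qquad c_0k_0^{-\gamma}\le\varepsilon_{k_0}\le\varepsilon_*.$$
*Given $y(k_0)\in\Omega_0$, the conditional probability that $\operatorname{dist}(y(k),\Omega)\le1$ for all $k\ge k_0$ tends to one as $k_0\to\infty$, uniformly in the schedule and in $y(k_0)$.*

*The number $\varepsilon_*$ depends only on the densities, on $\gamma$ and $B$, and on bounds for the payoffs and for $A^{-1}$.*

We first construct an approximate first integral near $T$, and a corrector for the friction. We write $XV$ for the derivative of a function $V$ along $X$.

**Lemma 3.3** *For every $N$ there are smooth functions $V,u$ on $\mathbf R^n$, constant outside a compact set, and a number $c>0$, such that:*

(a) *$V<0$ in $\Omega$, $V>0$ outside $\overline\Omega$, and $\nabla V\ne0$ on $T$;*

(b) *$XV=O(|V|^N)$;*

(c) *$Y_\gamma V+Xu=-c$ on $T$.*

**Proof** Take tubular coordinates around $T$, with $\theta$ given by $\Gamma$. Replace the outward normal coordinate by the integral $v$ of the volume density along the normal. Lebesgue measure is then $d\theta\,dv$.

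In these coordinates $X=(\omega+O(v))\cdot\partial_\theta+g\,\partial_v$, with $g=0$ on $T$. Since $\operatorname{div}X=0$, we have $g=O(v^2)$.

Suppose that $V=v+O(v^2)$ and $XV=b(\theta)v^r+O(v^{r+1})$ with $r\ge2$. This holds for $V=v$ and $r=2$. The flux of $X$ through each level set of $V$ is zero, so the integral of $XV$ over $\{0<V<s\}$ vanishes. Letting $s\to0$ shows that $b$ has mean zero.

The Diophantine condition lets us solve $\omega\cdot\partial_\theta\chi=b$ by Fourier series. Replacing $V$ by $V-v^r\chi$ raises $r$ by one. After finitely many steps we have (b) near $T$. We then extend $V$ so that (a) holds.

The mean of $Y_\gamma V$ on $T$ is the flux of $Y_\gamma$ through $T$. By Lemma 1.3 it equals $-c$, where $c=(1-\gamma)n\operatorname{vol}\Omega$. Solve $\omega\cdot\partial_\theta u=-c-Y_\gamma V$ on $T$, and extend $u$. **QED**

This construction uses only a tubular neighborhood and finitely many cohomological equations. Hence its constants are bounded in terms of $N$ and the data listed in Theorem 3.2.

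**Proof of Theorem 3.2** Choose $N\ge4$ with $\gamma(2+4/N)<1$, and take $V,u,c$ from Lemma 3.3. Put
$$\eta_k=\frac1{(k+1)\varepsilon_{k+1}},\qquad d_k=\varepsilon_k^{2/N},\qquad U_k=V(y(k))+\varepsilon_ku(y(k)).$$
Then $\eta_k\varepsilon_k=1/k+O(k^{-2})$. Also $k\varepsilon_k^2\ge c_0^2k^{1-2\gamma}$, so $\eta_k/\varepsilon_k$ is uniformly small when $k_0$ is large.

For small $\varepsilon_*$ we have $U_{k_0}<-2d_{k_0}$, and $U_k\le0$ implies $\operatorname{dist}(y(k),\Omega)\le1$. Let $l$ be the first time after $k_0$ at which $U_l>0$. We must show that $l=\infty$ with high probability.

The process satisfies
$$y(k+1)=\Big(\frac k{k+1}\Big)^{1-\gamma}y(k)+\eta_kA\big(a(k+1)-p\big).$$
For $k<l$ its increment is $O(\eta_k)$, with conditional mean
$$\eta_kX+\tfrac1kY_\gamma+O(\varepsilon_k/k+k^{-2}).$$
Taylor's formula gives
$$\mathsf E(U_{k+1}-U_k\mid\text{past})=\eta_kXV+\tfrac1k(Y_\gamma V+Xu)+O(\varepsilon_k/k+\eta_k^2).$$

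If $-2d_k\le U_k\le0$, then $|V|\le3d_k$, and so $XV=O(\varepsilon_k^2)$. In that case
$$\mathsf E(U_{k+1}-U_k\mid\text{past})=\tfrac1k\big(-c+O(d_k+\eta_k/\varepsilon_k)\big)\le0,\tag{3}$$
provided $\varepsilon_*$ is small and $k_0$ is large.

Suppose $l<\infty$, and let $j$ be the last time before $l$ with $U_j<-2d_j$. Then $U_{j+1}\le-d_j$, and (3) holds for $j<k<l$. So the martingale part of $U$, stopped at $l$, rises by at least $d_j$ after time $j+1$.

The increments of this martingale are $O(\eta_k)$, and $\sum_{k>j}\eta_k^2=O(1/(j\varepsilon_j^2))$. By the maximal Azuma inequality, there is $c'>0$ with
$$\mathsf P\{l<\infty\}\le\sum_{j\ge k_0}\exp\big(-c'j\varepsilon_j^{2+4/N}\big).$$
Since $\varepsilon_j\ge c_0j^{-\gamma}$, the right side is bounded by the tail of a convergent series. **QED**

## 4 Invariant Tori Arising from Separated Time Scales

We build a torus one angle at a time. Each new rotation is much slower than the previous ones, and appears only after averaging over them.

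**Definition 4.1** A *tower* in $\mathbf R^{m+1}$ consists of divergence-free analytic vector fields $X_1,\dots,X_m$ and an analytic embedding $\Theta:\mathbf T^m\times U\to\mathbf R^{m+1}$. Here $U$ is an open interval with coordinate $I$, and $\Theta$ carries $d\theta\,dI$ to Lebesgue measure.

We require the following for each $j$. Write $X_j$ in the coordinates $(\theta,I)$, average over $\theta_1,\dots,\theta_{j-1}$, and discard the components along those angles. The result must be
$$\omega_j(\theta_{j+1},\dots,\theta_m,I)\,\partial_{\theta_j},$$
with $\omega_j$ nowhere zero.

Let $\bar\omega_j(I)$ be the mean of $\omega_j$ over the angles. The tower is *twisted* if $\bar\omega_1,\dots,\bar\omega_m$ are linearly independent functions.

For $t>0$ and $\lambda\in[1,2]^m$, put
$$X_{t,\lambda}=\sum_{j=1}^m\lambda_jt^{r_j}X_j,\qquad r_j=2^{m-1}-2^{m-j},$$
and write $r=r_m$. The exponents satisfy
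$$r_j+2(r_{j+1}-r_j)=r+1.\tag{4}$$
This identity will make every second order averaging error smaller than the slowest rotation.

**Theorem 4.2** *Consider a tower with $m\ge3$, and a complex neighborhood $\mathcal W$ of the image of $\Theta$. There is a closed ball $\Omega_0$ such that, for every small $t$, there are $B$ and $\mu>0$ with the following property. Let $P$ be a divergence-free analytic field on $\mathbf R^{m+1}$ that extends holomorphically to $\mathcal W$ with $|P|<\mu$. Then:*

(a) *$X_{t,\lambda}+P$ has a $B$-torus around $\Omega_0$ for a set of $\lambda$ of measure at least $3/4$.*

(b) *If the tower is twisted, this holds for every $\lambda$.*

Call a field in the variables $(\theta,I)$ *admissible* if it is divergence-free and its $I$-component has mean zero in $\theta$. Divergence-free fields on $\mathbf R^{m+1}$ are admissible, because the tori $I=\text{const}$ bound compact regions.

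The bracket of two divergence-free fields is admissible, since its contraction with the volume form is exact. Hence pulling back by the flow of a divergence-free field preserves admissibility.

### The Normal Form

Fix a compact interval $U_0\subset U$. Put $\Lambda=U_0\times[1,2]^m$, with points $\xi=(I,\lambda)$, and let
$$\mathcal D_\delta=\{|\operatorname{Im}\theta|<\delta,\ \operatorname{dist}(\xi,\Lambda)<\delta\}.$$

**Lemma 4.3** *Let $\delta=t^{mr+1}$. For every $N$ and all small $t$ there is a volume-preserving change of the variables $(\theta,I)$, depending on $\lambda$ and holomorphic on $\mathcal D_\delta$, after which $X_{t,\lambda}$ is admissible and equals $\omega(\xi)\cdot\partial_\theta+O(t^N)$. The components of $\omega$ are*
$$t^{r_j}\big(\lambda_j\bar\omega_j(I)+O(t)\big),\tag{5}$$
*with the error measured in $C^m(\Lambda)$. The change is isotopic to the identity, moves $I$ by $O(t)$, and maps $\mathcal D_\delta$ to points with imaginary parts $O(t)$.*

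**Proof** We work with formal power series in $t$ whose coefficients are analytic, and truncate at the end.

*Averaging over one angle.* Let $Z=Z_0+O(t^b)$, $b\ge1$, be an admissible series in the variables $(\theta_j,\dots,\theta_m,I)$. Suppose $Z_0=\beta\,\partial_{\theta_j}$, where $\beta$ is nonzero and independent of $\theta_j$.

Let $S$ be admissible with zero $\theta_j$-mean. The equation $[Z_0,W]=S$ has a solution $W$ with zero $\theta_j$-mean: integrate first the components other than $\theta_j$, and then the $\theta_j$-component. Taking divergences gives $\partial_{\theta_j}\operatorname{div}W=0$. Since $\operatorname{div}W$ has zero $\theta_j$-mean, it vanishes, and $W$ is admissible.

Pulling back by the time-one map of $t^iW$, with $i\ge b$, subtracts $t^iS$ and adds terms of order at least $i+b$. Doing this for $i=b,b+1,\dots$ makes $Z$ independent of $\theta_j$. The result differs from the $\theta_j$-average of $Z$ by $O(t^{2b})$.

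*Triangular form.* Let $X_i^{(j)}$ be the field obtained from $X_i$ by averaging over $\theta_1,\dots,\theta_{j-1}$ and discarding those components. Suppose the variables $(\theta_j,\dots,\theta_m,I)$ obey a closed admissible system
$$\sum_{i\ge j}\lambda_it^{r_i}X_i^{(j)}+O(t^{r+1}).$$
This is true for $j=1$. For $j<m$, divide by $t^{r_j}$ and apply the previous step with $b=r_{j+1}-r_j$. By (4), the same statement then holds for $j+1$. For $j=m$, apply the step with $b=1$. The resulting $I$-component is independent of all angles, so it vanishes by admissibility.

We have reached the form
$$\mathcal N=\sum_jt^{r_j}\beta_j\,\partial_{\theta_j},\qquad\beta_j=\lambda_j\omega_j+O(t),$$
where $\beta_j$ does not depend on $\theta_1,\dots,\theta_j$.

*Constant frequencies.* Let $g$ be a formal function that does not depend on $\theta_1,\dots,\theta_{i-1}$. Solve $\beta_i\partial_{\theta_i}\chi=g-\bar g$, where $\bar g$ is the $\theta_i$-mean. Then $\mathcal N(t^{-r_i}\chi)=g-\bar g+O(t)$.

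Iterate on the remainder, and then pass to $\theta_{i+1},\dots,\theta_m$. This gives
$$g=\hat g(\xi)+\mathcal N(t^{-r}\chi),$$
with a power series $\chi$ that does not depend on $\theta_1,\dots,\theta_{i-1}$. Since $\mathcal N$ preserves $d\theta$, the function $\hat g$ is the mean of $g$.

Apply this to $g=t^{r_j}\beta_j$ with $i=j+1$, and call the solution $\chi_j$. The new angles $\theta_j-t^{-r}\chi_j$ rotate with the constant frequencies (5).

*Truncation.* Truncate everything at a sufficiently high order. The changes leading to $\mathcal N$ become a finite composition of time-one maps. It is $O(t)$-close to the identity on a complex neighborhood that does not depend on $t$.

The last change is triangular, so it preserves volume, and it fixes $I$. Its inverse multiplies imaginary parts by $O(t^{-mr})$, and its derivative is $O(t^{-r})$. The assertions follow. **QED**

### Persistence

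**Lemma 4.4** *There is $N_0$, depending only on $m$, such that the following holds for all small $\delta$. Let $Z=\omega(\xi)\cdot\partial_\theta+S$ be real analytic, admissible and holomorphic on $\mathcal D_\delta$, with $|\omega|\le1/\delta$ and $|S|\le\delta^{N_0}$.*

*Then there is $\omega^*:\Lambda\to\mathbf R^m$ with $\|\omega^*-\omega\|_{C^m}\le\delta$ that has the following property. Whenever*
$$|q\cdot\omega^*(I,\lambda)|\ge\delta|q|^{-\tau}\quad\text{for all }q\in\mathbf Z^m\setminus0,\tag{6}$$
*the field $Z(\cdot,\lambda)$ has an invariant torus carrying the linear flow of frequency $\omega^*(I,\lambda)$. Its parametrization is holomorphic on $|\operatorname{Im}\theta|<\delta/2$ and lies within $\delta^3$ of $\theta\mapsto(\theta,I)$.*

**Proof** Put
$$L_j=2^j/\delta,\qquad\sigma_j=\frac\delta2+\frac1{2L_j},\qquad\rho_j=L_j^{-3\tau-8},\qquad\mu_j=\delta^{N_0(3/2)^j}.$$
Below, $C$ denotes exponents that depend only on $m$.

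We construct decreasing compact sets $G_j$, with $G_0=\Lambda$, and admissible fields $Z_j=\omega^{(j)}\cdot\partial_\theta+S_j$, with $Z_0=Z$. The field $Z_j$ is defined on
$$\mathcal D^j=\{|\operatorname{Im}\theta|<\sigma_j,\ \operatorname{dist}(\xi,G_j)<\rho_j\},$$
and satisfies $|S_j|\le\mu_j$ and $|\partial_\xi\omega^{(j)}|\le L_j^3$.

Let $G_{j+1}$ be the set of $\xi\in G_j$ such that $|q\cdot\omega^{(j)}(\xi)|\ge\frac\delta2|q|^{-\tau}$ for $0<|q|\le L_j^3$. Within distance $\rho_j$ of $G_{j+1}$, these divisors are at least $\frac\delta4L_j^{-3\tau}$.

Let $S_j'$ be the sum of the Fourier modes of $S_j$ with $0<|q|\le L_j^3$. Solve $[\omega^{(j)}\cdot\partial_\theta,W]=S_j'$ mode by mode, beginning with the $I$-component. Taking divergences shows that $W$ is admissible.

By Cauchy's estimates, $W$ and its first derivatives are at most $L_j^C\mu_j$ on a domain slightly larger than $\mathcal D^{j+1}$. For large $N_0$, its time-one map $\Phi_j$ therefore sends $\mathcal D^{j+1}$ into $\mathcal D^j$.

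Let $Z_{j+1}=\Phi_j^*Z_j$. The mean $\bar S_j$ has no $I$-component, so we may put $\omega^{(j+1)}=\omega^{(j)}+\bar S_j$. The new remainder consists of quadratic terms and the Fourier tail. Thus
$$|S_{j+1}|\le L_j^C\mu_j\big(\mu_j+e^{-L_j^2/8}\big)\le\mu_{j+1},$$
if $N_0$ is large and $\delta$ is small. The bound on $\partial_\xi\omega^{(j+1)}$ follows from Cauchy's estimate.

Multiply $\bar S_j$ by a cutoff with values in $[0,1]$ that equals one on $G_j$ and is supported within $\rho_j/2$ of $G_j$. This can be done so that the product has $C^m$ norm at most $L_j^C\mu_j$. Let $\omega^*$ be $\omega$ plus the sum of these products.

Suppose $\xi$ satisfies (6) and lies in $G_j$. Then $|\omega^*(\xi)-\omega^{(j)}(\xi)|\le2\mu_j$, so $\xi\in G_{j+1}$. Hence $\xi$ lies in every $G_j$.

The maps $\Phi_0\circ\dots\circ\Phi_j$ have uniformly bounded derivatives. They converge on $\{|\operatorname{Im}\theta|<\delta/2\}\times\{\xi\}$, with total displacement $O(\sum L_j^C\mu_j)$. Their limit is the required parametrization. **QED**

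**Proof of Theorem 4.2** If the tower is twisted, the Wronskian of the analytic functions $\bar\omega_j$ is not identically zero. In that case choose $U_0$ so that it has no zero on $U_0$.

Apply Lemma 4.3 with $N>(mr+1)N_0$. For small $t$, and then small $\mu$, Lemma 4.4 applies to $X_{t,\lambda}+P$. Since $\delta\le t^{r+1}$, the vector $w=(t^{-r_j}\omega_j^*)_j$ satisfies
$$w_j=\lambda_j\bar\omega_j(I)+O(t)\quad\text{in }C^m.$$
If (6) fails for some $q$, then
$$|e_q\cdot w|<t|q|^{-\tau},\tag{7}$$
where $e_q$ is the unit vector in the direction of $(t^{r_j}q_j)_j$.

For (a), fix $I$. The map $\lambda\mapsto w$ is $C^1$-close to an invertible linear map. So (7) holds on a set of $\lambda$ of measure $O(t|q|^{-\tau})$. The sum over $q$ is $O(t)$.

For (b), fix $\lambda$. By the choice of $U_0$, the quantity $\max_{0\le i<m}|\partial_I^i(e\cdot w)|$ is bounded below, uniformly over unit vectors $e$. For a function that is bounded in $C^m$ and has such a lower bound, the set where its absolute value is less than $s$ has measure $O(s^{1/(m-1)})$ (Pyartli 1969). Since $\tau/(m-1)>m$, the values of $I$ excluded by (7) have total measure $O(t^{1/(m-1)})$. So some $I\in U_0$ satisfies (6).

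For fixed $t$, all the tori obtained in this way satisfy the first two conditions of Definition 3.1 with a common $B$. They lie in a shell $\Theta(\mathbf T^m\times U_1)$, where $U_1\subset U$ is a compact interval slightly larger than $U_0$. Within this shell they are homotopic to a torus $I=\text{const}$. Hence, outside the shell, they enclose the same points as that torus. Take for $\Omega_0$ a closed ball of such points. **QED**

## 5 Towers of Game Fields

Put $h_i=K_i-\frac12$. This function is odd and analytic, with $h_i'>0$ and $h_i'''(0)<0$. A *game field* is a vector field $y\mapsto Ah(y)$, where $A$ is a matrix with zero diagonal. Game fields are divergence-free.

**Proposition 5.1** *For every even $n\ge2$ there is a tower of game fields in $\mathbf R^n$. For $n=4$ there is a twisted one.*

The proof adds two players at a time. Write $\langle\varphi\rangle_I$ for the mean of $\varphi\circ\Theta(\cdot,I)$. Call a tower *solid* if $U=(0,I_0)$ and the following two conditions hold:

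- There is an analytic embedding $\hat\Theta$ of $\mathbf T^{m-1}\times(\text{a disk})$ such that
$$\Theta(\theta,I)=\hat\Theta\big(\theta_1,\dots,\theta_{m-1},\sqrt I\cos\theta_m,\sqrt I\sin\theta_m\big).$$
- The means $\langle\cdot\rangle_I$ are invariant under $y\mapsto-y$.

In a solid tower, the torus of level $I$ bounds a region $\Omega_I$ of volume $I$. For analytic $\varphi$, the mean $\langle\varphi\rangle_I$ is analytic in $I$ up to $I=0$.

We use action-angle coordinates for planar Hamiltonians, taking the enclosed area as the action. Near a nondegenerate extremum, these are polar coordinates in an analytic area-preserving chart (Vey 1977).

For $n=2$, take the matching pennies field
$$\dot y_1=h_2(y_2),\qquad\dot y_2=-h_1(y_1).\tag{8}$$
Its Hamiltonian $H=\int_0^{y_1}h_1+\int_0^{y_2}h_2$ is even and convex, with a nondegenerate minimum. This gives a solid tower.

### Adding Two Players

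Start from a solid tower of game fields in $\mathbf R^n$. Denote the two new coordinates by $w_1,w_2$, and put $g_i=h_{n+i}$.

Choose linear forms $\ell_1,\ell_2$ on $\mathbf R^n$, vectors $b_1,b_2\in\mathbf R^n$, and a number $\kappa>0$. Set
$$c_i=w_i-\ell_i(y),\qquad\sigma_i=\ell_i(b_i).$$
Extend the old fields by requiring $\dot c=0$, and add
$$\begin{aligned}X_{m+1}&:\quad\dot y=0,\quad\dot w_1=g_2(w_2),\quad\dot w_2=-\kappa g_1(w_1),\\X_{m+2}&:\quad\dot y=b_1g_1(w_1)+b_2g_2(w_2),\quad\dot w=0.\end{aligned}$$
All of these are game fields in the variables $(y,w)$. The change $(y,w)\mapsto(y,c)$ preserves volume.

Averaging $X_{m+1}$ over the old angles gives $\dot I=0$ and a Hamiltonian system in $c$, with Hamiltonian
$$G(c,I)=\kappa\int_0^{c_1}\langle g_1(s+\ell_1)\rangle_I\,ds+\int_0^{c_2}\langle g_2(s+\ell_2)\rangle_I\,ds.$$
This function is even in $c$ and has positive definite Hessian in $c$. Let $(\theta_{m+1},J)$ be its action-angle coordinates, and let $O_{I,J}$ be its sublevel set of area $J$.

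Now average $X_{m+2}$ over $\theta_1,\dots,\theta_{m+1}$. This gives a divergence-free field in the $(I,J)$-plane. For fixed $c$, the mean of $\dot I$ over the old angles is a flux through $\partial\Omega_I$. By the divergence theorem it equals
$$\sum_i\sigma_i\int_{\Omega_I}g_i'(c_i+\ell_i(y))\,dy.$$

Let $M_i(I,J)>0$ be the mean of $g_i'(c_i+\ell_i(y))$ over $\Omega_I\times O_{I,J}$, and put
$$\Psi(I,J)=IJ\,(\sigma_1M_1+\sigma_2M_2).\tag{9}$$
The averaged field has $\dot I=\partial_J\Psi$. Since it is divergence-free, $\dot J+\partial_I\Psi$ does not depend on $J$. Both terms vanish as $J\to0$, so $\dot J=-\partial_I\Psi$.

Suppose $\Psi$ has an annulus of closed regular level curves in $\{I,J>0\}$. Its action-angle coordinates then complete a tower in $\mathbf R^{n+2}$. The conditions on the old fields still hold, because only the variables $(I,c)$ have been changed.

If the curves surround a nondegenerate maximum, we obtain a solid tower. Its symmetry follows from that of the old tower and the evenness of $G$.

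The functions $M_i$ are analytic in $(I,J,\ell_1,\ell_2)$ up to $I=0$ and $J=0$. In $I$ this follows from solidity, and in $J$ from the Morse lemma with parameters.

Below we study (9) with $\ell_2=0$, treating $\sigma_1,\sigma_2$ as free numbers. The properties we obtain persist for small $\ell_2\ne0$. We then choose the $b_i$ so that $\ell_i(b_i)=\sigma_i$.

### A Nondegenerate Maximum

Let $\ell_2=0$ and $M=M_1/M_2$. We arrange that the two first derivatives of $M$ at $(0,0)$ are nonzero and have the same sign.

*The derivative in $I$.* Put $\mathcal L\varphi=\partial_I\langle\varphi\rangle_I|_{I=0}$. Then $\partial_IM(0,0)$ is a positive multiple of $\mathcal L(g_1'\circ\ell_1)$.

Let $\zeta$ be the disk variable of $\hat\Theta$, and call the set $\zeta=0$ the *core*. For a nonzero linear form $\ell$, put $\psi=\ell\circ\hat\Theta$. Then $\mathcal L(\ell^{2j})$ is the mean over the core of
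$$\tfrac j2\,\psi^{2j-2}\big((2j-1)|\nabla_\zeta\psi|^2+\psi\,\nabla_\zeta^2\psi\big),$$
where $\nabla^2_\zeta$ is the Laplacian.

If $n=2$, the core is the origin and $\mathcal L(\ell^2)>0$.

If $n>2$, choose $\ell$ not identically zero on the core. At points where $|\psi|$ is maximal on the core, the tangential derivatives of $\psi$ vanish, so $\nabla_\zeta\psi\ne0$. The weight $\psi^{2j-2}$ concentrates at these points. Hence $\mathcal L(\ell^{2j})>0$ for all large $j$.

The density $g_1'$ is even and is not a polynomial, and its quadratic Taylor coefficient is nonzero. In both cases, therefore, $\mathcal L(g_1'(\rho\ell))$ is a nonzero power series in $\rho$. Take $\ell_1=\rho\ell$ with $\rho\ne0$ small. Then $\partial_IM(0,0)\ne0$, and this number does not depend on $\kappa$.

*The derivative in $J$.* For small $J$, the set $O_{0,J}$ is nearly an ellipse. To first order, the means of $c_1^2$ and $c_2^2$ over it are positive multiples of $\kappa^{-1/2}J$ and $\kappa^{1/2}J$. Since $g_i'''(0)<0$ and $\rho$ is small,
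$$\partial_J\log M(0,0)=-C_1\kappa^{-1/2}+C_2\kappa^{1/2},\qquad C_1,C_2>0.\tag{10}$$
Choose $\kappa$ so that this has the sign of $\partial_IM(0,0)$.

*The maximum.* Choose $\sigma_1=\pm1$ so that
$$\sigma_1M=\sigma_1M(0,0)-\alpha I-\beta J+O(I^2+J^2),\qquad\alpha,\beta>0.$$
Put $\sigma_2=d-\sigma_1M(0,0)$, and substitute $I=du/\alpha$ and $J=dv/\beta$. As $d\downarrow0$, the function $d^{-3}\Psi$ converges in $C^2$ on compact sets to a positive multiple of
$$\Psi_0(u,v)=uv(1-u-v).$$
This has a nondegenerate maximum at $(1/3,1/3)$. So $\Psi$ has a nondegenerate maximum for small $d$. By induction, there is a solid tower for every even $n$.

### A Twisted Tower for Four Players

We again add two players to (8), but now use large orbits of (8). Its action-angle coordinates are defined for all $I>0$, and (9) holds unchanged.

Take $\ell_1=\rho y_1$ and $\ell_2=0$. Choose $\kappa$ so that (10) is negative at $\rho=0$. The function $M$ is even in $\rho$. For $I$ in a compact set,
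$$M=M_0\big(1-\rho^2\alpha(I)-\beta J+O((\rho^2+J)^2)\big).$$
Here $M_0,\beta>0$, and $\alpha(I)$ is a positive constant times the mean of $y_1^2$ over $\Omega_I$.

Take $\sigma_1=1$ and $\sigma_2=-M_0(1-\rho^2d)$, and write $J=\rho^2J'$. As $\rho\to0$, the frequency $\omega_2$ tends to a nonzero constant. The function $\rho^{-4}\Psi$ converges in $C^1$ on compact sets to a positive multiple of
$$IJ'\big(d-\alpha(I)-\beta J'\big).\tag{11}$$

Next consider large $I$. As $s\to\infty$, both $H(sy)/s$ and $y\cdot\nabla H(sy)$ converge to $(|y_1|+|y_2|)/2$, uniformly on compact sets. If $\phi$ is the polar angle, the time element along (8) is $|y|^2|d\phi|/(y\cdot\nabla H)$. It follows that $\sqrt I\,\omega_1(I)$ and $\langle y_1^2\rangle_I/I$ have nonzero limits.

Since $(I\alpha)'$ is proportional to $\langle y_1^2\rangle_I$, the functions $\alpha(I)/I$ and $\alpha'(I)$ have a common limit $\alpha_\infty>0$.

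Substitute $I=du/\alpha_\infty$ and $J'=dv/\beta$, and let $d\to\infty$. Up to constant factors, (11) converges to $\Psi_0$ in $C^1$ on compact subsets of $\{u,v>0\}$, and $\omega_1$ converges to $u^{-1/2}$.

The closed orbits of $\Psi_0$ are its level curves $\Psi_0=e$ in the triangle $u,v>0$, $u+v<1$, for $0<e<1/27$. Let $T(e)$ be the period. Up to constant factors, the three mean frequencies converge to
$$\frac1{T(e)}\oint u^{-1/2}\,dt,\qquad1,\qquad\frac1{T(e)}.\tag{12}$$

As $e\to0$ the orbits approach a triangle of hyperbolic saddles, so $T(e)$ is of order $\log(1/e)$. The minimum of $u$ on the orbit is of order $e$, and $|\dot u|\le u$. So the integral in (12) is at least a constant times $e^{-1/2}$.

The three positive functions (12) thus tend to $\infty$, $1$ and $0$. They are therefore linearly independent, and we can choose three levels at which their determinant is nonzero.

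Now fix $d$ large, then $\rho$ small, then $\ell_2\ne0$ small. An annulus of closed regular level curves containing the three levels persists, and the determinant remains nonzero. The resulting tower is twisted. This proves Proposition 5.1. **QED**

## 6 Proofs of Theorems 2.1 and 2.2

### Proof of Theorem 2.1

Take a tower from Proposition 5.1, twisted if $n=4$. After shrinking $U$, we may choose $\mathcal W$ so that $h$ is holomorphic and bounded on it. Fix $t,\Omega_0,B,\mu$ as in Theorem 4.2, and write $X_{t,\lambda}=A(\lambda)h$. Let $o=(\frac12,\dots,\frac12)$.

*The games.* Let $A'$ range over a small ball of matrices with zero diagonal, and put $A=A(\lambda)+A'$. This matrix is invertible for almost every $(\lambda,A')$. Choose a compact set $\mathcal K$ of such pairs, with nonempty interior and relative measure at least $3/4$.

Choose a bounded open set of terms $R$ in (1) such that $\Delta_i(1,\dots,1)>0$ for all $i$, all these $A$, and all $p$ near $o$. It suffices to take $R_i(z)$ close to a large multiple of $z_jz_l$, where $i,j,l$ are distinct. Then $(1,\dots,1)$ is a strict equilibrium.

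Give each player a large bonus whenever all her opponents use action 1. This does not change $\Delta$. It shows that (e) holds for a bounded open set of payoffs to action 2.

For this family of games, Theorem 3.2 with $\gamma=1/4$ gives a single number $\varepsilon_*$. Fix a small $\varepsilon_1<\varepsilon_*$. For $y_0$ in the interior of $\Omega_0$, put
$$p=o-\varepsilon_1A^{-1}y_0.\tag{13}$$
The fast vector field is then
$$A(K(y)-p)=X_{t,\lambda}+P,\qquad P=A'h+\varepsilon_1y_0.$$
The field $P$ is divergence-free and independent of $\lambda$. It satisfies $|P|<\mu$ if the ball of matrices and $\varepsilon_1$ are small.

Call $(\lambda,A',y_0)$ *good* if $(\lambda,A')\in\mathcal K$ and this field has a $B$-torus around $\Omega_0$. By Montel's theorem, the good triples form a relatively closed set. By Theorem 4.2(a), this set has positive measure.

By Fubini's theorem, for some $\lambda$ the good pairs $(A',y_0)$ have positive measure. For $n=4$, Theorem 4.2(b) lets us choose $\lambda$ so that they contain an open set.

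The map $(A',y_0)\mapsto(A,p)$ is a local diffeomorphism. Take the image of this set of positive measure, or of this open set when $n=4$, and remove the closed null set of Lemma 1.3. Together with the open sets of remaining payoff coordinates, this defines $\mathcal G$.

*Parts (a), (b) and (c).* Fix a game in $\mathcal G$. Choose $C$ larger than $|A^{-1}y^*|$, and larger than $|A^{-1}y|$ for all $y$ within distance one of $\Omega$. Part (a) is Lemma 1.3(b).

In (b) and (c) we have $k\varepsilon_k\to\infty$. For large $k$, and small $\varepsilon_0$ in case (b), the set $p+\varepsilon_kA^{-1}\Omega_0$ therefore contains a point of $k^{-1}\mathbf Z^n\cap(0,1)^n$. Every such point is a value of $x(k)$ with positive probability. Now apply Theorem 3.2, with $\gamma=0$ in case (b).

*Part (d).* For a large constant noise level $\bar\varepsilon$, the map $x\mapsto K(\Delta(x)/\bar\varepsilon)$ is a contraction of the cube. Its fixed point $\bar x$ is a global attractor of $F_{\bar\varepsilon}$, and $\bar x\to o$ as $\bar\varepsilon\to\infty$. By (13), we can fix $\bar\varepsilon>\varepsilon_1$ so that $A(\bar x-p)/\varepsilon_1$ is interior to $\Omega_0$.

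Use the schedule
$$\varepsilon_k=\bar\varepsilon\quad(k<k_0),\qquad\varepsilon_k=\varepsilon_1(k/k_0)^{-1/4}\quad(k\ge k_0).$$
By Theorem 1.2, $\mathsf P\{y(k_0)\in\Omega_0\}\to1$ as $k_0\to\infty$, for each of the finitely many possible first rounds. By Theorem 3.2, $\mathsf P\{x(k)\to p\}\to1$ as well. **QED**

### Proof of Theorem 2.2

We construct a Lyapunov function for the fast vector field. In this proof put $g_i=K_i(y_i)-p_i$, and let $H_i(y_i)$ be a primitive of $g_i$. After exchanging the action labels of players 1 and 2 if necessary, we may assume $A_{13},A_{23}>0$.

We have $XH_i=\sum_jA_{ij}g_ig_j$. As a linear system for the three products $g_ig_j$ with $i<j$, this has determinant $-\det A\ne0$. So some linear combination $E$ of the $H_i$ satisfies $XE=g_1g_2$.

Put
$$w=A_{23}y_1-A_{13}y_2,\qquad\alpha=A_{12}A_{23},\qquad\beta=A_{21}A_{13}.$$
Then $Xw=\alpha g_2-\beta g_1$ and $\alpha\beta>0$.

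Along a line $w=\text{const}$ in the $(y_1,y_2)$-plane, $g_1$ and $g_2$ increase together from negative to positive values. Hence $\beta g_1+\alpha g_2$ has a unique zero on the line, and it is simple. At that point $(g_1,g_2)=(\alpha\phi,-\beta\phi)$, where $\phi$ is a smooth function of $w$.

Let $V=E-\int\phi(w)\,dw$. Then
$$XV=(g_1-\alpha\phi)(g_2+\beta\phi)+\alpha\beta\phi^2.$$
The two factors in the first term change sign at the same point of the line. So $XV\ge0$, with equality only where $g_1=g_2=0$.

An orbit that stays in the set $g_1=g_2=0$ also has $g_3=0$, so it is $y^*$. Every bounded complete orbit therefore tends to $y^*$ in both time directions. Then $V$ is constant along it, and the orbit is $y^*$ itself. Thus $\{y^*\}$ is the only nonempty compact invariant set of $X$.

The matrix $AD(y^*)$ is invertible, of size three, and has trace zero. So it has no imaginary eigenvalue, and it has an eigenvalue with positive real part.

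By (2), the compact invariant sets of the rescaled field in a fixed ball shrink to $y^*$ as $\varepsilon\to0$. By hyperbolicity, for small $\varepsilon$ the only such set is a single linearly unstable zero. Theorem 1.2 now shows that the limit set almost surely does not lie within $C\varepsilon$ of $p$. **QED**
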